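\documentclass[a4paper,12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Counting points of non-linearity of random neural networks by comparing plane areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Holmes's formulae for the number of points of non-linearity of a random neural network with one input and one hidden layer. The substantial case has weights drawn uniformly from a ball, and was originally treated using Buffon's needle in high dimension. We deduce it by comparing the area of two triangles with the area of a disc. Repeating the comparison gives the exact distribution in this case, which Holmes left open.
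\end{abstract}

\section{Introduction}

Holmes \cite{Hol23} has proposed that the preference of neural networks for `simple' functions can be measured geometrically, through the points at which the output fails to be linear. He counts these points for three distributions of the parameters. On a bounded interval, two of them give an expected number proportional to the width $w$ of the network. The third, `spherical', distribution gives only about $\sqrt w$.

The purpose of this note is to prove these results by plane geometry. A neuron contributes a point of non-linearity when its weight and bias, viewed as a point of the plane, lie in a certain wedge. In the spherical case we can trade this wedge for a disc at the cost of a constant factor, and the probability of the disc can be read off by scaling.

\subsection{Neural networks with random weights}

It is standard that a neuron with weight $a$ and bias $b$ bends at $-b/a$. The law of this ratio for uniform and Gaussian parameters was computed by Steinwart \cite[Section 2]{Ste19} and by Sahs et al.\ \cite[Corollary 1]{SPD20}. We claim nothing new in those two cases, and include the few lines they need so as to cover all three theorems of \cite{Hol23}.

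The simplification is in the spherical case, for which the only earlier proof we know is the original one. That proof passes to a needle dropped on a periodic family of hyperplanes in $\bb R^w$, and quotes the expected number of crossings from Klain and Rota \cite{KR97}. It then inserts the volumes of balls of even and odd dimension, integrates over the length of the needle against the surface area of a sphere, and applies the asymptotic formula for central binomial coefficients. Another route can be assembled from the literature: conditioning on the weights, as in the general formula of Hanin and Rolnick \cite[Theorem 3]{HR19}, reduces the problem to locating the centroid of a $w$-dimensional half-ball, for which see \cite{RI24}.

Our argument (Lemma \ref{lem:disc}) needs no integral geometry, no formula for the volume of a ball or the area of a sphere in $\bb R^w$, and no marginal density or centroid. The dimension enters only through the fact that dilation by $r$ multiplies volume by $r^w$. The outcome is a single Wallis integral, whose recurrence gives both closed forms and their asymptotics, without Stirling's formula.

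The underlying ideas are classical. Comparing solids slice by slice is Cavalieri's principle. For $w=2$ the solid we measure consists of four of Archimedes' cylindrical `hoofs', whose kinship with the ball is discussed in \cite{AM04, KS13}. In general our comparison can be seen as a form of Pappus's centroid theorem for a revolving half-ball. Our treatment of the Wallis integral is the textbook one. None of these references is needed to follow the proofs.

\subsection{Main results}

Fix a width $w \ge 1$ and a real number $R>0$. We write $D_\theta$ for the set of points of non-linearity in $(-R,R)$ of the network with parameters $\theta$; the definitions are in Section \ref{sec:notation}. The three theorems below are Theorems 1.1--1.3 of \cite{Hol23}.

\subsubsection{Rectangular parameter space}

Let $T>0$, and let the weights and biases of the hidden layer be independent and uniform in $[-T,T]$.

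\begin{theorem}[Section \ref{sec:rect}]\label{thm:rect}
For $0 \le j \le w$ we have
\begin{equation}\label{eq:binomial}
\bb P(\#D_\theta = j) = \binom wj \ca P^j(1-\ca P)^{w-j},
\qquad \bb E(\#D_\theta) = w\ca P < w,
\end{equation}
where $\ca P = R/2$ if $R \le 1$, and $\ca P = 1 - 1/(2R)$ if $R \ge 1$.
\end{theorem}

\subsubsection{Gaussian parameter space}

Now let these weights and biases be independent and normal, with mean $0$ and a common variance $\nu>0$.

\begin{theorem}[Section \ref{sec:gauss}]\label{thm:gauss}
The formulae \eqref{eq:binomial} hold with $\ca P = \frac2\pi \arctan R$.
\end{theorem}

\subsubsection{Spherical parameter space}

Finally, let the vector of weights be uniform in the Euclidean ball of radius $T$ about $0 \in \bb R^w$, and let the vector of biases be independent of it and uniform in $[-T,T]^w$.\footnote{This is the model defined and used in \cite[Section 5]{Hol23}. One sentence in the introduction of that paper describes the biases as normal instead.}

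\begin{theorem}[Section \ref{sec:sph}]\label{thm:sph}
If $0<R\le1$ then
\begin{equation*}
\bb E(\#D_\theta) =
\begin{cases}
\displaystyle \frac{Rw2^w}{(w+1)\pi}\binom{w-1}{w/2}^{-1} & \text{for $w$ even,}\\[3ex]
\displaystyle \frac{Rw^2}{2^{w-1}(w+1)}\binom{w-1}{(w-1)/2} & \text{for $w$ odd,}
\end{cases}
\end{equation*}
and $\bb E(\#D_\theta) \sim R\sqrt{2w/\pi}$ as $w \to \infty$.
\end{theorem}

\subsection{An extension}

In the spherical case the neurons are dependent, and \cite{Hol23} remarks that the individual probabilities $\bb P(\#D_\theta=j)$ appear hard to compute. Our comparison can be applied to one neuron after another, and this yields them for all $R \le 1$ (Proposition \ref{prop:law}). The proofs of the three theorems do not use this extension.

\section{Parameter space notation}\label{sec:notation}

A \emph{point of non-linearity} of a function is a point with no neighbourhood on which the function is affine. The activation $\varphi\colon \bb R \to \bb R$ may be any function whose set of such points is $\{0\}$, for instance the ReLU $\max(x,0)$. Parameters $\theta = (a,b,c,d) \in \bb R^w\times\bb R^w\times\bb R^w\times\bb R$ define the function
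\begin{equation*}
f_\theta(x) = d + \sum_{i=1}^w c_i\,\varphi(a_ix+b_i).
\end{equation*}
The \emph{weights} $a$ and \emph{biases} $b$ have one of the three distributions above. As in \cite{Hol23}, the output weights $c_i$ are almost surely non-zero; nothing else about $c$ and $d$ matters. Define the double wedge
\begin{equation*}
W_R = \{(s,t) \in \bb R^2 : \abs t < R\abs s\},
\end{equation*}
and let $A_i$ be the event that $(a_i,b_i) \in W_R$.

\begin{lemma}\label{lem:count}
Almost surely, the points of non-linearity of $f_\theta$ are the $w$ distinct numbers $-b_i/a_i$. Hence $\#D_\theta$ is the number of events $A_i$ which occur.
\end{lemma}

\begin{proof}
The vector $(a,b)$ has a density, so almost surely none of the polynomials $a_i$ and $a_ib_j - a_jb_i$ (for $i\ne j$) vanishes. The numbers $-b_i/a_i$ are then defined and distinct. The $i$th summand of $f_\theta$ is non-linear exactly at $-b_i/a_i$, and the other summands are affine near that point, so there is no cancellation. Lastly, $\abs{b_i/a_i}<R$ is the event $A_i$.
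\end{proof}

By symmetry the $A_i$ have a common probability $\ca P$, so in all three cases
\begin{equation}\label{eq:mean}
\bb E(\#D_\theta) = w\ca P.
\end{equation}
Since $W_R$ is invariant under dilation, we take $T=1$ from now on.

\section{Rectangular weights and biases}\label{sec:rect}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
The $A_i$ are independent, so $\#D_\theta$ is binomial. The point $(a_1,b_1)$ is uniform in the square $[-1,1]^2$, of area $4$. For $R \le 1$ the wedge cuts out two triangles of area $R$ each, so $\ca P = R/2$. Exchanging the coordinates takes the complement of $W_R$ to the closure of $W_{1/R}$, so for $R\ge1$ we get $1-\ca P = 1/(2R)$.
\end{proof}

\section{Gaussian weights and biases}\label{sec:gauss}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Again the $A_i$ are independent. The law of $(a_1,b_1)$ is invariant under rotation, and $W_R$ occupies an angle of $4\arctan R$ out of $2\pi$.
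\end{proof}

\paragraph{Unbounded domain}
The statements of \cite{Hol23} about the whole line also follow. There are almost surely $w$ points of non-linearity, by Lemma \ref{lem:count}. The expected density of their absolute values at $r$ is the derivative of $w\ca P$ at $R=r$. This is $\frac w2\min(1,r^{-2})$ in the rectangular case, and $2w/(\pi(1+r^2))$ in the Gaussian case.

\section{Spherical weights, uniform biases}\label{sec:sph}

Here $a$ is uniform in the unit ball of $\bb R^w$. For $n \ge 0$ put $I_n = \int_0^{\pi/2}\cos^n u\,du$.

\begin{lemma}\label{lem:disc}
Let $B$ be the event that $\abs a^2 + b_1^2 \le 1$. If $0<R\le1$ then
\begin{equation*}
\ca P = \frac{2R}\pi\,\bb P(B) = \frac{2R}{\pi}\, I_{w+1}.
\end{equation*}
\end{lemma}

\begin{proof}
Condition on $a_2,\dots,a_w$, and put $\rho = (1-a_2^2-\dots-a_w^2)^{1/2}$, so that $0<\rho\le1$ almost surely. Then $(a_1,b_1)$ is uniform in the rectangle $[-\rho,\rho]\times[-1,1]$; see Figure \ref{fig:slice}. The event $A_1$ is a pair of triangles of total area $2R\rho^2$, and the event $B$ is a disc of area $\pi\rho^2$. Both fit in the rectangle, because $R\rho\le\rho\le1$. The ratio $2R/\pi$ of these areas does not depend on $\rho$, so averaging over $a_2,\dots,a_w$ gives the first equality.

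For the second, condition on $b_1$ instead. By scaling, $\bb P(\abs a\le r) = r^w$ for $0\le r\le1$. As $\abs{b_1}$ is uniform in $[0,1]$, the substitution $t = \sin u$ gives
\begin{equation*}
\bb P(B) = \int_0^1(1-t^2)^{w/2}\,dt = I_{w+1}. \qedhere
\end{equation*}
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.1]
  \fill[blue!20] (0,0) -- (0.75,0.5) -- (0.75,-0.5) -- cycle;
  \fill[blue!20] (0,0) -- (-0.75,0.5) -- (-0.75,-0.5) -- cycle;
  \draw[blue] (-0.75,-0.5) -- (0.75,0.5);
  \draw[blue] (-0.75,0.5) -- (0.75,-0.5);
  \draw (-0.75,-1) rectangle (0.75,1);
  \draw[red, thick] (0,0) circle (0.75);
  \draw[->] (-1.05,0) -- (1.15,0) node[right] {$a_1$};
  \draw[->] (0,-1.12) -- (0,1.3) node[above] {$b_1$};
  \node[below right] at (0.75,0) {$\rho$};
  \node[right] at (0.75,0.5) {$(\rho,R\rho)$};
  \node[above left] at (0,1) {$1$};
\end{tikzpicture}
\caption{In every slice, the triangles $A_1$ (blue) have $2R/\pi$ times the area of the disc $B$ (red).}
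\label{fig:slice}
\end{figure}

\begin{proof}[Proof of Theorem \ref{thm:sph}]
By \eqref{eq:mean} and Lemma \ref{lem:disc},
\begin{equation}\label{eq:main}
\bb E(\#D_\theta) = \frac{2Rw}{\pi}\,I_{w+1},
\end{equation}
and it remains to recall how this integral is evaluated. Integrating the derivative of $\sin u\cos^n u$ over $[0,\pi/2]$ gives $(n+1)I_{n+1} = nI_{n-1}$ for $n\ge1$. Starting from $I_0=\pi/2$ and $I_1=1$, induction yields
\begin{equation*}
I_{2k} = \frac{\pi}{2^{2k+1}}\binom{2k}{k}
\qquad\text{and}\qquad
I_nI_{n+1} = \frac{\pi}{2(n+1)}.
\end{equation*}
For even $w$ we have $\binom{w}{w/2} = 2\binom{w-1}{w/2}$, and so
\begin{equation*}
I_{w+1} = \frac{\pi}{2(w+1)I_w} = \frac{2^{w-1}}{w+1}\binom{w-1}{w/2}^{-1}.
\end{equation*}
For odd $w$ the recurrence gives
\begin{equation*}
I_{w+1} = \frac{w}{w+1}I_{w-1} = \frac{\pi w}{2^{w}(w+1)}\binom{w-1}{(w-1)/2}.
\end{equation*}
Substituting in \eqref{eq:main} gives the two closed forms. Since $I_n$ decreases with $n$,
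\begin{equation*}
\frac{\pi}{2(w+2)} = I_{w+1}I_{w+2} \le I_{w+1}^2 \le I_wI_{w+1} = \frac{\pi}{2(w+1)}.
\end{equation*}
Thus $I_{w+1}\sim\sqrt{\pi/(2w)}$, and $\bb E(\#D_\theta)\sim R\sqrt{2w/\pi}$.
\end{proof}

The three theorems are now proved. We finish with the extension announced in the introduction.

\begin{proposition}\label{prop:law}
Let $0<R\le1$, and put $\ca P_n = \frac{2R}{\pi}I_{n+1}$. In the spherical case, for $0\le j\le w$,
\begin{equation*}
\bb P(\#D_\theta=j) = \sum_{k=j}^w(-1)^{k-j}\binom kj\binom wk\,
\ca P_w\ca P_{w+1}\cdots\ca P_{w+k-1},
\end{equation*}
where the product is $1$ if $k=0$.
\end{proposition}

\begin{proof}
Write $q_{w,k} = \bb P(A_1\cap\dots\cap A_k)$ for the network of width $w$, with $q_{w,0}=1$. For $1 \le k \le w$ put $C = A_2\cap\dots\cap A_k$ (the sure event if $k=1$). The comparison of areas in Lemma \ref{lem:disc} is unchanged if we also condition on $b_2,\dots,b_w$, and the conditioning then determines whether $C$ occurs. Hence
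\begin{equation*}
q_{w,k} = \bb P(A_1\cap C) = \frac{2R}{\pi}\,\bb P(B\cap C) = \ca P_w\,\bb P(C\mid B).
\end{equation*}
Given $B$, the vector $(a,b_1)$ is uniform in the unit ball of $\bb R^{w+1}$, while $(b_2,\dots,b_w)$ is independent of it and still uniform in its cube. So $\bb P(C\mid B)$ is the probability that $k-1$ specified neurons of a network of width $w+1$ lie in $W_R$, which is $q_{w+1,k-1}$ by symmetry. Induction on $k$ gives $q_{w,k} = \ca P_w\cdots\ca P_{w+k-1}$. The result follows by taking the coefficient of $z^j$ in
\begin{equation*}
\bb E\bigl(z^{\#D_\theta}\bigr)
= \bb E\prod_{i=1}^w\bigl(1+(z-1)\mathbf 1_{A_i}\bigr)
= \sum_{k=0}^w\binom wk q_{w,k}\,(z-1)^k. \qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{SPD{$^+$}20}

\bibitem[AM04]{AM04}
Tom~M. Apostol and Mamikon~A. Mnatsakanian.
\newblock A fresh look at the method of Archimedes.
\newblock {\em American Mathematical Monthly}, 111(6):496--508, 2004.

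\bibitem[Hol23]{Hol23}
David Holmes.
\newblock Points of non-linearity of functions generated by random neural networks.
\newblock {\em arXiv preprint arXiv:2304.09837}, 2023.

\bibitem[HR19]{HR19}
Boris Hanin and David Rolnick.
\newblock Complexity of linear regions in deep networks.
\newblock In {\em International Conference on Machine Learning}, 2019. arXiv:1901.09021.

\bibitem[KR97]{KR97}
Daniel~A. Klain and Gian-Carlo Rota.
\newblock {\em Introduction to geometric probability}.
\newblock Cambridge University Press, 1997.

\bibitem[KS13]{KS13}
Oliver Knill and Elizabeth Slavkovsky.
\newblock Thinking like Archimedes with a 3D printer.
\newblock {\em arXiv preprint arXiv:1301.5027}, 2013.

\bibitem[RI24]{RI24}
Hugh Riley~J. Randall and Carolina~C. Ilie.
\newblock On the center of mass of the half $n$-ball.
\newblock {\em American Journal of Undergraduate Research}, 21(3), 2024. doi:10.33697/ajur.2024.127.

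\bibitem[SPD{$^+$}20]{SPD20}
Justin Sahs, Ryan Pyle, Aneel Damaraju, Josue Ortega~Caro, Onur Tavaslioglu, Andy Lu, and Ankit Patel.
\newblock Shallow univariate ReLU networks as splines: initialization, loss surface, Hessian, \& gradient flow dynamics.
\newblock {\em arXiv preprint arXiv:2008.01772}, 2020.

\bibitem[Ste19]{Ste19}
Ingo Steinwart.
\newblock A sober look at neural network initializations.
\newblock {\em arXiv preprint arXiv:1903.11482}, 2019.

\end{thebibliography}

\end{document}
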